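\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}

\title{A Short Proof of the Optimal Broadcast Rate of Two-Sender Unicast Index Coding with Fully-Participated Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-sender unicast index coding, the messages fall into three blocks: those private to the first sender, those private to the second, and those held by both. When the interactions between the blocks are \emph{fully-participated}, the optimal broadcast rate is determined by the pattern of interactions and the single-sender rates of the blocks. Arunachala, Aggarwal, and Rajan completed this characterization, building on cases solved by Thapa, Ong, Johnson, and Li and on an additivity theorem for single-sender problems. This paper gives a short, self-contained proof of the entire characterization. One formula, one code, and one counting argument cover all 64 interaction digraphs, with non-linear codes allowed. The additivity theorem is replaced by a union bound. For $m$ messages of $t$ bits and fully-participated interactions, the proof also gives the optimal codelength, in terms of those of the blocks, to within $3\log_2(4tm)$ bits.
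\end{abstract}

\section{Introduction}

The index coding problem of Birk and Kol \cite{BK} asks for the shortest broadcast that serves receivers who already know some of the messages. Ong, Ho, and Lim \cite{OHL} considered messages spread over several senders. Thapa, Ong, and Johnson \cite{TOJ} then studied the two-sender unicast index coding problem (TUICP), in which every message is wanted by exactly one receiver.

Thapa et al.\ \cite{TOJL} split a TUICP into three single-sender sub-problems and recorded the side-information between them in an \emph{interaction digraph} on three vertices. The 64 such digraphs form the six cases of Table \ref{tab}, which we name as in \cite{AAR}. Using a two-sender coloring of confusion graphs, they found the optimal broadcast rate with fully-participated interactions in Cases I, II-A, and II-B, and for some ranges of the sub-problem rates in the other cases. Arunachala, Aggarwal, and Rajan found the optimal linear rates in \cite{AARlin}. In \cite[Theorems 5--7]{AAR} they settled Cases II-C, II-D, and II-E for unrestricted codes. This is the result that we reprove.

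The proof in \cite{AAR} takes several sub-cases from \cite{TOJL}, and obtains the converse for Case II-E by adding edges to reach Cases II-C and II-D. Its main difficulty lies in a cited result of Tahmasbi, Shahrasbi, and Gohari \cite[Theorems 2 and 3]{TSG}: single-sender rates add when the side-information between two parts goes in one direction only. The proof in \cite{TSG} uses source coding, joint typicality, and the equivalence of vanishing-error and zero-error index coding. Arbabjolfaei and Kim \cite{AK} gave a more direct proof through confusion graphs. It relies on two theorems about the fractional chromatic number, namely its multiplicativity under graph products and its expression as a limit over graph powers. They extended the single-sender result in \cite{AKlex}.

The proof given here uses none of these results. For the converse we count the distinct codewords of a code, and remove one block of messages at a time. For achievability we add pieces of the codeword of the common messages to the codewords of the private messages. A single definition (Definition \ref{def:carrier}) tells us both which blocks can be removed and where the pieces can be added. The six cases are needed only at the end, to evaluate the resulting formula.

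The rates in Table \ref{tab} are due to \cite{TOJL,AAR}, and our code is a common description of their XOR constructions. Lemma \ref{lem:private} is a counting form of \cite[Theorem 1]{TOJ}. Lemma \ref{lem:sink} keeps the idea of \cite{TSG} of conditioning on one part and encoding that part by covering, but carries it out at a fixed message length with zero error. Its sampling step is the standard random form of the Johnson--Stein--Lov\'asz covering argument (see \cite{Lov}). A bound of the same type for chromatic numbers of graph products is due to Linial and Vazirani \cite{LV}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
CASE & Carriers & $\beta(\cD,\cP)$ \\ \hline
I, II-A & none & $b_1+b_2+b_3$ \\ \hline
II-B & $\{1\},\{2\}$ & $\max\{b_1+b_2,\ b_3\}$ \\ \hline
II-C & $\{1\}$ & $b_2+\max\{b_1,b_3\}$ \\ \hline
II-D & $\{2\}$ & $b_1+\max\{b_2,b_3\}$ \\ \hline
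II-E & $\{1,2\}$ & $\max\{b_1+b_2,\ b_1+b_3,\ b_2+b_3\}$ \\ \hline
\end{tabular}
\vspace{5pt}
\caption{Optimal broadcast rates with fully-participated interactions. Here $b_i$ is the single-sender rate of block $i$.}
\label{tab}
\end{table}

The contributions of this paper are the following.
\begin{itemize}
\item All of Table \ref{tab} is derived from the definitions, with one achievability proof and one converse.
\item The converse holds for every finite message length $t$ and for any type of interactions. With fully-participated interactions and $m$ messages, it is within $3\log_2(4tm)$ bits of the length of our code.
\end{itemize}

Section II sets up the problem and the formula. Section III proves two counting lemmas. The code is given in Section IV, and the converse and the optimal rate in Section V. Section VI contains closing remarks.

\section{Problem Formulation and Definitions}

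This section fixes the model, which is that of \cite{TOJL,AAR}. Logarithms are to base $2$, and $a^+=\max\{a,0\}$. The XOR of two binary words is written $\oplus$, the shorter word being padded with zeros.

There are $m\geq 1$ messages $\bx_1,\dots,\bx_m\in\mathbb{F}_2^t$. Receiver $r$ wants $\bx_r$ and knows a set $\mathcal{K}_r$ of other messages. The \emph{side-information digraph} $\cD$ has an edge $(r,r')$ whenever $\bx_{r'}\in\mathcal{K}_r$. The messages are partitioned as $\cP=(\cP_1,\cP_2,\cP_3)$, and sender $\cS_s$, $s\in\{1,2\}$, holds $\cP_s\cup\cP_3$. \emph{Block $i$} consists of the messages in $\cP_i$ and the receivers who want them. It induces a sub-digraph $\cD_i$, which describes a single-sender problem.

In a \emph{code}, $\cS_s$ broadcasts a word of a fixed length $p_s$, which may be any function of the messages it holds. The pair of words is the \emph{codeword}. For all values of the messages, each receiver must recover its demand from the codeword and its side-information.

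\begin{defn}[Optimal broadcast rates, \cite{TOJL}]
The least value of $(p_1+p_2)/t$ over all codes for $t$-bit messages is $\beta_t(\cD,\cP)$, and
\[
\beta(\cD,\cP)=\inf_t\beta_t(\cD,\cP)=\lim_{t\to\infty}\beta_t(\cD,\cP).
\]
The single-sender rates $\beta_t(\cD_i)$ and $\beta(\cD_i)$ are defined in the same way.
\end{defn}

As usual, the limit exists and equals the infimum because $t\beta_t$ is subadditive. We abbreviate
\[
\ell_i=t\beta_t(\cD_i),\qquad b_i=\beta(\cD_i),
\]
so that $\ell_i$ is the optimal codelength of block $i$, and $\ell_i/t\to b_i$.

\begin{defn}[Interaction digraph, \cite{TOJL}]
The digraph $\cH$ on $\{1,2,3\}$ has an edge $i\to j$, $i\neq j$, if some receiver of block $i$ knows some message of block $j$. The interactions are \emph{fully-participated} if, for each edge $i\to j$, every receiver of block $i$ knows every message of block $j$.
\end{defn}

Write $i\leftrightarrow j$ if both $i\to j$ and $j\to i$. The cases of Table \ref{tab}, with the numbers of their digraphs in \cite{AAR}, are as follows.
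\begin{itemize}
\item Case I (1--25): $\cH$ is acyclic.
\item Case II-A (26--29): $1\leftrightarrow 2$, and no edge leaves $3$.
\item Case II-B (30--33): $1\leftrightarrow 3$ and $2\leftrightarrow 3$.
\item Case II-C (34--45): $1\leftrightarrow 3$, but not $2\leftrightarrow 3$.
\item Case II-D (46--57): $2\leftrightarrow 3$, but not $1\leftrightarrow 3$.
\item Case II-E (58--64): all remaining digraphs.
\end{itemize}

Our proofs use the next definition in place of this list. A \emph{sink} of a set $A\subseteq\{1,2,3\}$ is an element of $A$ from which $\cH$ has no edge to another element of $A$.

\begin{defn}[Carrier]\label{def:carrier}
A \emph{carrier} is an inclusion-minimal set $T\subseteq\{1,2\}$ such that $T\cup\{3\}$ has no sink.
\end{defn}

Carriers are non-empty, since $\{3\}$ has a sink. Distinct carriers are disjoint, since $\{1\}$ and $\{2\}$ are the only incomparable subsets of $\{1,2\}$. The optimal rate will be expressed through
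\begin{equation}\label{eq:F}
F(a_1,a_2,a_3)=a_1+a_2+\Big(a_3-\sum_{T}\min_{i\in T}a_i\Big)^{+},
\end{equation}
where $T$ runs over the carriers.

\begin{exmp}\label{ex}
Let $\cP_1=\{\bx_1\}$, $\cP_2=\{\bx_2\}$, and $\cP_3=\{\bx_3,\bx_4\}$, with $\mathcal{K}_1=\{\bx_2\}$ and $\mathcal{K}_2=\mathcal{K}_3=\mathcal{K}_4=\{\bx_1\}$. The edges of $\cH$ are $1\leftrightarrow 2$ and $3\to 1$, so the only carrier is $\{1,2\}$. Here $(b_1,b_2,b_3)=(1,1,2)$ and $F(b_1,b_2,b_3)=3$.
\end{exmp}

\section{Counting Codewords}

In this section $t$ is fixed and the interactions are of any type. For $A\subseteq\{1,2,3\}$, a \emph{code for $A$} is a two-sender code for the problem obtained by deleting the blocks outside $A$. Let $N(A)$ be the least number of distinct codewords used by such a code. Put $N(\emptyset)=1$ and $N_i=N(\{i\})$.

We use one observation repeatedly. \emph{If the messages of some blocks are fixed to constants, then a code becomes a code for the remaining blocks}, because the constants can be built into the encoders and decoders. In particular,
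\begin{equation}\label{eq:fix}
t\beta_t(\cD,\cP)\geq\log N(A)\quad\text{for every }A.
\end{equation}
A single block is held entirely by one sender, who can compute the codeword and transmit its index among the codewords used. Hence
\begin{equation}\label{eq:single}
\ell_i=\lceil\log N_i\rceil .
\end{equation}

\begin{lem}\label{lem:private}
If $A\subseteq\{1,2\}$, then $N(A)\geq\prod_{i\in A}N_i$.
\end{lem}
\begin{proof}
Only $A=\{1,2\}$ needs proof. In a code for $A$, the two senders encode disjoint sets of messages. The set of codewords is therefore $W_1\times W_2$, where $W_s$ is the set of words used by $\cS_s$. Fixing block $2$ leaves a code for block $1$ with $|W_1|$ codewords, so $|W_1|\geq N_1$. Likewise $|W_2|\geq N_2$.
\end{proof}

\begin{lem}\label{lem:sink}
If $j$ is a sink of $A$, then
\[
N(A)\geq N(A\setminus\{j\})\cdot\frac{N_j}{2tm}.
\]
\end{lem}
\begin{proof}
Take a code for $A$ whose set of codewords $W$ has size $N(A)$. For each value $y$ of the messages of block $j$, let $W_y\subseteq W$ be the set of codewords that occur when block $j$ equals $y$. Fixing block $j$ to $y$ leaves a code for $A\setminus\{j\}$, so
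\[
1\geq\frac{|W_y|}{|W|}\geq\delta,\quad\text{where }\delta=\frac{N(A\setminus\{j\})}{N(A)}.
\]

Draw a list of $R=\lceil tm/\delta\rceil$ codewords from $W$, uniformly and independently. It misses a given $W_y$ with probability at most $(1-\delta)^R\leq e^{-tm}$. There are at most $2^{tm}<e^{tm}$ values of $y$, so some list meets every $W_y$. Fix such a list.

Now let a sender who holds block $j$ encode $y$ as the first listed codeword in $W_y$. The original code produces this codeword for some messages in which block $j$ equals $y$. As $j$ is a sink of $A$, the decoders of block $j$ read only the codeword and parts of $y$, so they decode correctly. We have a code for block $j$ with at most $R$ codewords. Thus $N_j\leq R\leq 2tm/\delta$, as required.
\end{proof}

\section{An Achievable Broadcast Rate with Finite Length Messages}

In the following code, each carrier conveys a piece of the codeword of block $3$ at no extra cost.

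\begin{thm}\label{thm:code}
For every TUICP with fully-participated interactions and every $t\geq 1$,
\[
t\beta_t(\cD,\cP)\leq F(\ell_1,\ell_2,\ell_3).
\]
\end{thm}
\begin{proof}
Let $\cC_i$ be the $\ell_i$-bit codeword of an optimal single-sender code for block $i$. It suffices to deliver $\cC_i$ to each receiver of block $i$.

Cut $\cC_3$ into pieces. Each carrier $T$ in turn takes a piece $U_T$ of $\min_{i\in T}\ell_i$ bits, or all the remaining bits if there are fewer. Call the leftover $V$. Sender $\cS_s$ transmits the $\ell_s$-bit word
\[
\begin{cases}
\cC_s\oplus U_T & \text{if $s$ lies in the carrier $T$},\\
\cC_s & \text{if $s$ lies in no carrier},
\end{cases}
\]
and $\cS_1$ also transmits $V$. The total length is $F(\ell_1,\ell_2,\ell_3)$.

Consider a carrier $T$ and a receiver whose block lies in $T\cup\{3\}$. This set has no sink, so the receiver knows all of some block $k\in T\cup\{3\}$ and can compute $\cC_k$. It then finds $U_T$, as a piece of $\cC_3$ if $k=3$, and from $\cC_k\oplus U_T$ otherwise. Hence a receiver of block $i\in T$ can cancel $U_T$ to obtain $\cC_i$, and a receiver of block $3$ obtains every piece of $\cC_3$. All other receivers hear the codeword of their block directly.
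\end{proof}

In Example \ref{ex}, $\cS_1$ transmits $\bx_1\oplus\bx_3$ and $\bx_4$, and $\cS_2$ transmits $\bx_2\oplus\bx_3$.

\section{Optimal Broadcast Rates}

We first show that no code is much shorter than $F(\ell_1,\ell_2,\ell_3)$, and then let $t$ grow.

\begin{thm}\label{thm:converse}
For every TUICP, with any type of interactions, and every $t\geq 1$,
\[
t\beta_t(\cD,\cP)\geq F(\ell_1,\ell_2,\ell_3)-3\log(4tm).
\]
\end{thm}
\begin{proof}
From $\{1,2,3\}$ delete, for each carrier $T$, one element $i\in T$ with the least $\ell_i$. Call the resulting set $B$. Since the carriers are disjoint, (\ref{eq:F}) gives
\[
F(\ell_1,\ell_2,\ell_3)=\sum_{i\in A}\ell_i\quad\text{for }A=\{1,2\}\text{ or for }A=B.
\]
Every subset of this $A$ that contains $3$ has a sink. This is vacuous for $\{1,2\}$, and it holds for $B$ because $B$ contains no carrier.

We can therefore remove sinks from $A$, one at a time, until a subset of $\{1,2\}$ is left. Apply Lemma \ref{lem:sink} to each of the at most three removals, and Lemma \ref{lem:private} to what is left. This yields
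\[
N(A)\geq(2tm)^{-3}\prod_{i\in A}N_i .
\]
By (\ref{eq:fix}) and (\ref{eq:single}),
\[
t\beta_t(\cD,\cP)\geq\sum_{i\in A}(\ell_i-1)-3\log(2tm),
\]
and the theorem follows since $|A|\leq 3$.
\end{proof}

\begin{thm}[\cite{TOJL,AAR}]\label{thm:main}
For every TUICP with fully-participated interactions,
\[
\beta(\cD,\cP)=F(b_1,b_2,b_3).
\]
That is, $\beta(\cD,\cP)$ is as given in Table \ref{tab}.
\end{thm}
\begin{proof}
Divide the bounds of Theorems \ref{thm:code} and \ref{thm:converse} by $t$ and let $t\to\infty$. Both tend to $F(b_1,b_2,b_3)$, because $F$ is continuous and positively homogeneous.

To obtain the table, we read off the carriers. The set $\{i\}$ is a carrier exactly when $i\leftrightarrow 3$, which gives Cases II-B, II-C, and II-D. In Cases I and II-A every set containing $3$ has a sink, so there is no carrier. In Case II-E, $\cH$ contains either a directed triangle, or $1\leftrightarrow 2$ and an edge leaving $3$. Then $\{1,2,3\}$ has no sink, and the only carrier is $\{1,2\}$. Substituting in (\ref{eq:F}) gives the last column.
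\end{proof}

\begin{rem}
The last three rows of Table \ref{tab} are Theorems 5, 6, and 7 of \cite{AAR}. In Case II-E, Theorem \ref{thm:code} is the finite-length bound of \cite[Theorem 4]{AAR}. The finite-length bounds for six sub-cases of Case I in \cite[Theorems 1--3]{AAR} are separate results, which we neither use nor reprove.
\end{rem}

\begin{rem}
Full participation was used only to recover the pieces $U_T$. If there is no carrier, it is not used at all. So the proof also gives the result of \cite{TOJL} that the first row of Table \ref{tab} holds for any type of interactions.
\end{rem}

\section{Conclusion and Future Work}

With fully-participated interactions, the optimal broadcast rate of the TUICP follows from one XOR code and two inequalities on numbers of codewords. The same argument locates the optimal codelength, in terms of those of the three blocks, within $3\log(4tm)$ bits.

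We have not determined the exact codelength for finite $t$, and it would be of interest to know whether the logarithmic term can be replaced by a constant. With partially-participated interactions the converse remains valid, but the code may fail when a carrier exists. Finding the optimal rate in that setting requires further ideas.

\end{document}
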